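# Imitation with Rare Mistakes Drives Altruists to Unbounded Cost in a Global Pandemic Game

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the pandemic location game of Brown, Collins, Hill, Barboza and Hines, altruistic populations have stable equilibria of arbitrarily high social cost. This leaves open whether a population would ever reach such costs. We study $N$ individuals who imitate one another under a smooth, monotone pairwise comparison rule. Each also moves to an empty location by mistake, regardless of cost, at a rate $\mu\le 1/N$. First, we show that if $\ln(1/\mu)=o(N)$, the long-run cost of altruists is asymptotic to an explicit constant times $\sqrt{N/\ln(1/(\mu\sqrt N))}$. From every initial allocation, including the optimum, the cost reaches this level by time $1/\mu$ with high probability. The long-run cost is bounded if and only if mistakes are exponentially rare in $N$. Second, under the logistic rule with $\mu=o(1/N)$, any fixed degree of selfishness concentrates the population at a single location in the long run. Thus, for these dynamics, no fixed level of altruism guarantees a nearly optimal outcome.

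## I. Introduction

During an epidemic, crowding spreads disease, while isolation has costs of its own. Brown et al. [1] capture this tension with a nonatomic game in which individuals choose where to live and an SIR epidemic runs at each location. Their game is a relative of load balancing with activation costs [2]. They prove that selfish individuals have price of anarchy at most $3/C+R_0$, where $C$ scales the isolation cost and $R_0$ is the basic reproduction number. For altruists, the price of anarchy is infinite.

The second result concerns the worst equilibrium, as do related results on the harm caused by altruism [3], [4]. One might hope that it is irrelevant in practice. The bad equilibria scatter the population over a great many locations, and nothing in [1] leads a population there. Indeed, finitely many exact altruists play an identical-interest game. The optimum is then an equilibrium, and log-linear learning selects it as the noise vanishes [5].

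This paper shows that the worst-case result can be strengthened to a statement about typical behavior, and determines by exactly how much. We use a standard model of social learning [6], [7] with two kinds of moves:

1. An individual observes someone else and joins that person with a probability that is nondecreasing in her own gain from doing so.
2. At a small rate $\mu\le1/N$, an individual moves to an empty location without regard to cost.

Our main finding is that when $\ln(1/\mu)=o(N)$, altruists fragment from every initial allocation. Their long-run cost diverges at a rate that we determine up to a factor $1+o(1)$. The mechanism is a ratchet. Once a second person joins someone who moved by mistake, the isolation cost of the new location is sunk, and its low density attracts other altruists. Closing it again requires a long run of individually unfavorable moves.

Selfishness breaks the ratchet but causes the opposite failure. Under the logistic rule with $\mu=o(1/N)$, every fixed altruism level below one leads in the long run to a single location. As a consequence, the order $1/C$ in the selfish bound of [1] survives this form of equilibrium selection.

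Measuring efficiency by the stationary distribution of a learning process follows [8], [9]; the latter treats a virus inoculation game. Learning can also perform worse than static bounds suggest in ordinary congestion games [10]. It is well known that long-run selection depends on the model of mistakes [11], and it is essential here that mistakes ignore costs.

The closest mathematical precedent is in population genetics. With locations read as alleles, our altruists resemble a population under symmetric balancing selection. The square-root-over-logarithm scale is familiar there from diffusion approximations [12], [13], and we do not claim the scale itself as new. The related limit theorems in [14], [15] use the explicit stationary law of a reversible diffusion. We treat the finite chain directly, without assuming reversibility, and obtain a finite-time lower bound from every initial state. Our tools are flux identities and exponential drift estimates in the spirit of [16].

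## II. Model

### A. Location-Based Epidemic Model

Fix a game $G=(R_0,\eta,C)$ with $R_0>0$, $C>0$ and initial infected fraction $\eta\in(0,1)$. As in [1], the probability of eventual infection at density $x\in[0,1]$ is the solution $p(x)\in(0,1)$ of

$$p=1-(1-\eta)e^{-R_0xp}.\tag{1}$$

The mass eventually infected is $R(x):=xp(x)$. An allocation with $n$ used locations of densities $x_1,\dots,x_n$, summing to one, has social cost

$$J=Cn+\sum_{i=1}^nR(x_i).\tag{2}$$

Hence $Cn\le J\le Cn+1$, and the optimal cost $J^*$ lies in $[C,C+1]$.

### B. Finite Game

We divide the population into $N$ individuals of mass $1/N$. A *state* is a partition $(k_1,\dots,k_n)$ of $N$, with densities $x_i=k_i/N$. We write $a_k$ for the number of locations of size $k$. By rounding, the optimal cost over states tends to $J^*$ as $N\to\infty$.

Define the marginal number of infections by

$$d(k):=N\left[R\left(\tfrac kN\right)-R\left(\tfrac{k-1}N\right)\right].$$

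The selfish and altruistic costs at a location of size $k$ are

$$c^{\rm s}(k)=\frac{CN}{k}+p\left(\tfrac kN\right),\qquad c^{\rm a}(k)=d(k)+\Gamma\,\mathbf 1\{k=1\},$$

where $\Gamma\ge0$ is the charge for keeping a location open alone. The convention of [1] corresponds to $\Gamma=C$. With $\Gamma=CN$, every move changes the mover's altruistic cost by exactly $N$ times the change in $J$. Our results hold for every $\Gamma\geq 0$, which may depend on $N$.

Following [3], a population with *altruism level* $\alpha\in[0,1]$ uses the cost $c=(1-\alpha)c^{\rm s}+\alpha c^{\rm a}$.

### C. Imitation Dynamics

Time is continuous. At rate one, each individual samples a uniformly random member of the population. If she lives at $i$ and the sampled person lives at $j\ne i$, she moves to $j$ with probability

$$\rho_{ij}:=\rho\big(c(k_i)-c(k_j+1)\big).$$

In addition, each individual who is not alone moves to an empty location at rate $\mu=\mu_N$. We assume throughout that:

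- $\rho:\mathbb R\to(0,1]$ is fixed, nondecreasing and twice continuously differentiable, with $\rho'(0)>0$;
- $0<\mu\le1/N$.

Put $\rho_0:=\rho(0)$, $\lambda:=2\rho'(0)/\rho_0$ and $\theta:=\mu N\le1$. The standard example is the logistic (Fermi) rule $\rho(u)=1/(1+e^{-\lambda u})$.

Location $i$ gains and loses residents at the respective rates

$$U_i=\frac{k_i}N\sum_{j\ne i}k_j\rho_{ji},\qquad D_i=\frac{k_i}N\sum_{j\ne i}k_j\rho_{ij}+\mu k_i\mathbf 1\{k_i\ge2\}.\tag{3}$$

Note that $D_i\le k_i$, so the total jump rate is at most $N$.

The chain is finite and irreducible. We write $\mathcal A$ for its generator and $\pi$ for its stationary distribution, so that $\mathbb E_\pi\mathcal AF=0$ for every function $F$. The *long-run price of anarchy* is

$${\rm LPoA}_N(G,\alpha):=\frac{\mathbb E_\pi J}{J^*}.$$

## III. Our Contributions

Our results are expressed through the quantities

$$\sigma:=\lambda R_0\eta(1-\eta),\qquad L:=\ln\frac1{\mu\sqrt N},\qquad n^*:=\sqrt{\frac{\sigma N}L},\qquad s:=\frac N{n^*}.$$

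Call mistakes *subexponential* if $\ln(1/\mu)=o(N)$. In that case, Theorem 3.8 shows that

$${\rm LPoA}_N(G,1)=(1+o(1))\frac{Cn^*}{J^*}\longrightarrow\infty.$$

For fixed $\alpha<1$ and rules with an exponential lower tail, Theorem 3.7 shows that

$${\rm LPoA}_N(G,\alpha)=\frac{C+p(1)}{J^*}+O(\mu N).$$

All estimates are for sufficiently large $N$ and are uniform over states and over $\Gamma$. The positive constants $b$ and $B$ may change from line to line. They depend only on $G$, $\rho$ and other parameters declared fixed. We write $k\wedge l$ for $\min\{k,l\}$.

Since $\mu\le1/N$, we have $\ln N\le\ln(1/\mu)\le2L$. For subexponential mistakes we also use

$$n^*\to\infty,\qquad s=o(N),\qquad \sigma s^2/N=L\to\infty,\qquad L=o(s).$$

### A. Two Foundational Lemmas

The first lemma contains all that the dynamics require of the epidemic. The derivatives of $R$ at zero were computed in [1, Lemma 3.1].

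**Lemma 3.1.** *Let $\kappa:=R_0\eta(1-\eta)$. We have $0\le d(k)\le B$. There is a constant $x_0\in(0,1)$ such that, with $M:=\lfloor x_0N\rfloor$,*

$$d(k)-d(l)\ge\kappa\,\frac{(k\wedge M)-l}N\qquad\text{whenever }1\le l\le k\wedge M.\tag{4}$$

*Furthermore, for $1\le k,l\le N$,*

$$\rho\big(d(l)-d(k)\big)=\rho_0\left[1+\frac{\sigma(l-k)}N\right]+O\left(\frac{k^2+l^2}{N^2}+\frac1N\right).\tag{5}$$

*Proof.* The function $q\mapsto1-(1-\eta)e^{-R_0xq}-q$ is concave, positive at $0$ and negative at $1$. It therefore has a unique zero in $(0,1)$, where its derivative is negative. By the implicit function theorem, $p$ is smooth and strictly increasing on $[0,1]$, with $p(0)=\eta$ and $p'(0)=\kappa$. Thus $R'=p+xp'\ge p$, $R'(0)=\eta$ and $R''(0)=2\kappa$.

Choose $x_1\in(0,1)$ with $R''\ge\kappa$ on $[0,x_1]$, and then $x_0\in(0,x_1)$ with $R'(x_0)\le p(x_1)$. It follows that $R'(x)\ge R'(x_0)$ for all $x\ge x_0$. Since $d(k)$ is the average of $R'$ over $[(k-1)/N,k/N]$, we obtain the bounds on $d$ and (4).

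We also obtain $d(k)=\eta+2\kappa k/N+O(k^2/N^2+1/N)$. Taylor expansion of $\rho$ gives (5), because $2\kappa\rho'(0)=\rho_0\sigma$. ∎

The second lemma balances the stationary flow between adjacent location sizes. Define

$$f_k:=\mathbb E_\pi\sum_{i:k_i=k}D_i.$$

**Lemma 3.2.** *Let $\alpha=1$. Then*

$$f_1\le\theta,\qquad f_{k+1}=\mathbb E_\pi\sum_{i:k_i=k}U_i\le Bf_k\quad(k\geq 1),\tag{6}$$

*and $\mathbb E_\pi a_k\le Bf_k/k$ for $k\le N/2$. In particular, $\mathbb E_\pi a_1=O(\theta)$.*

*Proof.* Apply $\mathbb E_\pi\mathcal AF=0$ to the number $F$ of locations of size greater than $k$. For $k=0$ this gives $f_1=\mu\,\mathbb E_\pi(N-a_1)\le\theta$. For $k\ge1$ it gives the equality in (6).

Every acceptance probability is at least $\rho(-\max_k d(k))\ge b$. Hence $D_i\ge bk_i(1-k_i/N)\ge bU_i$, which gives the remaining claims. ∎

### B. Characterizing Long-Run Allocations

We begin with populations that retain some selfishness. We say that $\rho$ has an *exponential lower tail* if $\rho(u)\le Be^{bu}$ for all $u$. The logistic rule has this property.

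**Proposition 3.3.** *Fix $\alpha<1$ and let $\rho$ have an exponential lower tail. Then $Z:=N-\max_ik_i$ satisfies $\mathbb E_\pi Z=O(\theta)$.*

*Proof.* We have $c(k)\ge(1-\alpha)CN/k$ for all $k$, and $c(k)\le(1-\alpha)CN/k+B$ for $k\ge2$. Each jump changes $Z$ by at most one. Write $\pi_z:=\pi(Z=z)$.

A move into a largest location raises the mover's cost by at most $B$. So when $Z=z+1$, the rate at which $Z$ decreases is at least $b(z+1)(N-z-1)/N$.

When $Z=z$, fix a largest location. An increase in $Z$ requires a departure from it. If $z\le N/2$, a departure by imitation raises the mover's cost by at least $(1-\alpha)CN/(z+1)-B$. It is therefore accepted with probability at most $Be^{-bN/(z+1)}$. After enlarging $B$, this bound also holds for $z>N/2$. Thus $Z$ increases at rate at most

$$\frac{N-z}N\left(Bze^{-bN/(z+1)}+\theta\right).$$

Equate the stationary flows between consecutive values of $Z$ and iterate. With constants $B\ge1$ and $b$ now fixed, we get

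$$\pi_z\le B\theta\,\frac N{N-z}\prod_{l=2}^zw_l\quad(1\le z<N),\qquad w_l:=B\left(e^{-bN/l}+\frac1l\right).$$

Fix $x\in(0,1/2)$ with $Be^{-b/x}\le1/4$. Then $w_l\le1/2$ for $4B\le l\le xN$, and so $\sum_{z\le xN}z\pi_z=O(\theta)$.

Next fix $y\in(0,x)$. Every $w_l$ is at most $2B$, and for large $N$ we have $w_l\le2Be^{-bN/l}$ whenever $yN\le l\le xN$. For $z>xN$ it follows that

$$\prod_{l=2}^zw_l\le(2B)^N\exp\big(-bN(\ln(x/y)-o(1))\big).$$

This is at most $e^{-N}$ if $y$ is small enough. These values of $z$ therefore also contribute $O(\theta)$. ∎

The next proposition is the central lower bound. It controls a weighted count of locations in which very small locations count only fractionally.

**Proposition 3.4.** *Let $\alpha=1$, let mistakes be subexponential, and fix $0<\delta\le\rho_0/16$. There is a function $h$, depending on $N$, with*

$$0\le h(k)\le\min\left\{1,\frac{3k}{\delta s}\right\},\tag{7}$$

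*such that $H:=\sum_ih(k_i)$ has the following property. For every initial distribution and every time $T\ge1/\mu$,*

$$\mathbb P\big(H(T)\le(1-3\delta)n^*\big)\le e^{-\delta^2Ln^*/2}.\tag{8}$$

*In particular, (8) holds under $\pi$.*

The idea is that when $H$ is small, the typical individual lives in a large location. Smaller locations then tend to grow, and they close more slowly than mistakes create new ones.

*Proof.* **Step 1: a Lyapunov function.** Set

$$\zeta:=\rho_0/4,\qquad K:=\lceil(1+\delta)s\rceil+1,\qquad t:=(1+2\delta)s,\qquad \varepsilon:=e^{-\delta L}.$$

Define $\varphi(0):=0$ and

$$\varphi(k):=\frac\sigma N\left[(K-1+\zeta)^2-\big(K-(k\wedge K)\big)^2\right]\qquad(k\ge1).$$

This function is nondecreasing and is constant from $K$ on. Factoring the difference of squares gives

$$\varphi(k)\le\frac{2\sigma Kk}N\quad(k\ge1),\qquad \varphi(k)\ge\frac{\zeta Lk}s\quad(1\le k\le K).\tag{9}$$

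Also $\varphi(K)\ge(1+2\delta)L$. Now let

$$g:=e^{-\varphi},\qquad v:=\varepsilon+(1-\varepsilon)g,\qquad \gamma:=-\ln v(K),\qquad h:=-\frac{\ln v}\gamma.$$

Then $v(0)=1$ and $\delta L-o(1)\le\gamma\le\delta L$. Since $v\ge g$ and $v(K)\le v\le1$, (9) implies (7). Our Lyapunov function is

$$V:=\prod_iv(k_i)=e^{-\gamma H}.$$

We claim that

$$h(k)\ge\frac{2k}t-\frac{k^2}{t^2}\qquad(k\ge1).\tag{10}$$

For $k\ge K$ this holds because $h(k)=1$. For $k<K$, put $y:=\delta L(2k/t-k^2/t^2)$ and $z:=e^{-y}$. By (9) and $\zeta\ge4\delta$, we have $g(k)\le z^2$. Since $0\le y\le\delta L(1-\delta^2/4)$, we also have $\varepsilon/(1-\varepsilon)\le z\le1$. Therefore

$$v(k)-z\le\varepsilon+(1-\varepsilon)z^2-z=(z-1)\big((1-\varepsilon)z-\varepsilon\big)\le0.$$

Together with $\gamma\le\delta L$, this proves (10).

**Step 2: small locations tend to grow.** In this step and the next, assume $H\le N/t$. Put $m_j:=k_j\wedge\lceil2t\rceil$. We have $k_jm_j\ge2tk_j-t^2h(k_j)$, by (10) if $m_j=k_j$ and trivially otherwise. Summing gives

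$$\sum_jk_jm_j\ge tN.\tag{11}$$

The left side is at most $a_1+\lceil2t\rceil(N-a_1)$, so $N-a_1\ge N/3$.

Consider a location $i$ of size $k\le K$. By (4), both $c(k_j)$ and $c(k_j+1)$ are at least $d(m_j)$ for $j\neq i$. By (11), the $k_j$-weighted average of $m_j$ over $j\ne i$ is at least $t-o(s)$. Monotonicity of $\rho$, (3) and (5) now give

$$U_i\ge\rho_0k\left(1-\tfrac kN\right)\left[1+\tfrac{\sigma(t-k)}N-o\left(\tfrac sN\right)\right]\qquad(1\le k\le K),$$

$$D_i\le\rho_0k\left(1-\tfrac kN\right)\left[1-\tfrac{\sigma(t-k)}N+o\left(\tfrac sN\right)\right]\qquad(2\le k\le K).$$

The mistake term is absorbed because $\mu\le1/N=o(s/N)$.

Write $\beta_k:=\varphi(k+1)-\varphi(k)$ and $u:=\delta\sigma s/N$. For $1\le k\le K$ we have $0\le\beta_k\le2\sigma(K-k)/N$. Since $t-K\ge\delta s-2$, we conclude that

$$U_i\ge2\zeta\quad(k=1),\qquad U_i\ge e^{\beta_k+u}D_i\quad(2\le k\le K).\tag{12}$$

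**Step 3: the drift of $V$.** For a location $i$ of size $k$, let

$$\Lambda_i:=U_i\big(g(k+1)-g(k)\big)+D_i\big(g(k-1)-g(k)\big).$$

If $k>K$, then $\Lambda_i=0$.

If $k=1$, then $g(1)-g(2)\sim2\sigma K/N$ and $1-g(1)\sim2\zeta\sigma K/N$. As $U_i\ge2\zeta$ and $D_i\le1$, we get $\Lambda_i\le0$, whatever the value of $\Gamma$.

If $2\le k\le K$, then $\beta_{k-1}\le\beta_k+2\sigma/N$, and (12) gives

$$\frac{\Lambda_i}{g(k)}\le D_i\left[e^{\beta_k}(e^{2\sigma/N}-1)-(e^u-1)(e^{\beta_k}-1)\right]\le D_i\left[\frac{3\sigma}N-u\beta_k\right].$$

The right side is positive only if $\beta_k<3/(\delta s)$. This forces $K-k=O(N/s)$, so that $\varphi(K)-\varphi(k)=O(1/L)$ and $g(k)\le2g(K)$. In every case, therefore,

$$\Lambda_i\le6\sigma g(K)\,k_i/N.$$

A jump multiplies $V$ by $(1+X)(1+Y)$, where $X\ge0$ comes from the origin and $Y\le0$ from the destination. This product is at most $1+X+Y$. Hence

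$$\frac{\mathcal AV}V\le\sum_i\frac{(1-\varepsilon)\Lambda_i}{v(k_i)}-\mu(N-a_1)\big(1-v(1)\big)\le6\sigma e^{-(1+\delta)L}-\left(\tfrac23-o(1)\right)\zeta\sigma\mu K.$$

Since $\mu s=e^{-L}\sqrt{L/\sigma}$, the negative term dominates. Thus $\mathcal AV\le-rV$ with $r:=\zeta\sigma\mu s/2$.

**Step 4: conclusion.** If $H>N/t$, then $V\le V_0:=e^{-\gamma N/t}$. Jumps occur at rate at most $N$ and multiply $V$ by at most $1/\varepsilon$. So in every state

$$\mathcal AV\le-rV+(r+N/\varepsilon)V_0.$$

Since $V\le1$, Grönwall's inequality gives

$$\mathbb EV(T)\le e^{-rT}+\left(1+\frac N{\varepsilon r}\right)V_0.$$

For $T\ge1/\mu$ we have $rT\ge\zeta\sigma s/2\ge\delta\sigma s=\delta Ln^*\ge\gamma N/t$. Consequently $\mathbb EV(T)\le e^{O(L)}V_0$. As $N/t\ge(1-2\delta)n^*$, Markov's inequality bounds the probability in (8) by $\exp(O(L)-\gamma\delta n^*)$. This proves (8), because $n^*\to\infty$. ∎

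For a matching upper bound, we first show that the typical individual rarely lives in a location much larger than $s$. From now on, let $m_i:=k_i\wedge M$, with $M$ as in Lemma 3.1. Define

$$\bar m:=\sum_i\frac{k_i}Nm_i,\qquad Q:=\frac2N\sum_i\sum_{l=1}^{k_i}(l\wedge M),$$

$$W:=\sum_i\frac{k_i}N(m_i-\bar m)^2=\frac1{N^2}\sum_{i,j:\,m_i>m_j}k_ik_j(m_i-m_j)^2.$$

The inner sum in $Q$ lies between $k_im_i/2$ and $k_im_i$, so $\bar m\le Q\le2\bar m$. If $Q\le3s$, then $m_i^2\le3sN<M^2$ for all $i$. Hence

$$Q\le3s\quad\Longrightarrow\quad m_i=k_i\le\sqrt{3sN}=o(N)\text{ for all }i,\quad Q=\bar m+1.\tag{13}$$

**Lemma 3.5.** *Under the assumptions of Proposition 3.4, let $Q_1:=(1+7\delta)s$. Then*

$$\mathbb E_\pi\big[Q\,\mathbf 1\{Q>Q_1\}\big]=O(\theta).$$

*Proof.* **Step 1: large $Q$ forces unequal sizes.** Let

$$\mathcal E:=\{H>(1-3\delta)n^*\}\cap\{Q\ge(1+6\delta)s\}.$$

At most $n^*/(1+4\delta)$ locations have size above $(1+4\delta)s$. Since $\delta\le1/16$, on $\mathcal E$ the other locations contribute at least $\delta n^*/5$ to $H$. By (7), they hold at least $\delta^2N/15$ individuals.

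On $\mathcal E$ we also have $\bar m-(1+4\delta)s\ge\delta Q/3$. This follows from (13) if $Q\le3s$, and from $\bar m\ge Q/2$ otherwise. Hence

$$W\ge\delta^4Q^2/135\quad\text{on }\mathcal E.\tag{14}$$

**Step 2: unequal sizes reduce $Q$.** Mistakes never increase $Q$. An imitation move from $i$ to $j$ has rate $q_{ij}:=k_ik_j\rho_{ij}/N$ and changes $Q$ by

$$X_{ij}=\frac2N\big(m_j-m_i+\mathbf 1\{k_j<M\}\big),\qquad |X_{ij}|\le2.$$

Suppose $m_i>m_j$, so that $k_j=m_j<M$. By (4), $\rho_{ij}\ge\rho_0$. If $k_j\ge2$, then (4) also gives

$$\rho_{ji}\le\rho\big(-\kappa(m_i-m_j)/N\big)\le\rho_0-b(m_i-m_j)/N.$$

The last inequality uses monotonicity of $\rho$ and $\rho'(0)>0$. If $k_j=1$, the same bound holds after adding $1$ to its right side. Pairing opposite moves, we obtain

$$\sum_{i\ne j}q_{ij}X_{ij}\le2-\frac{2bW}N+\frac{2a_1Q}N,\qquad \sum_{i\ne j}q_{ij}X_{ij}^2\le\frac{16W+8}N.\tag{15}$$

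**Step 3: a test function.** Let $\nu:=\sqrt{L/s}$, so that $\nu\to0$ and $\nu s/L\to\infty$. Let $\Phi$ be an antiderivative on $(0,\infty)$ of

$$\psi(q):=\min\{e^{\nu(q-Q_1)},\,Q_1/q\}\le1.$$

Since $\ln\psi$ is $\nu$-Lipschitz, we have

$$\Phi(Q+X_{ij})-\Phi(Q)\le\psi(Q)\big(X_{ij}+\nu X_{ij}^2\big).$$

The function $\Phi$ is increasing, so mistakes contribute nonpositively to its drift. By (15) and $Q\psi(Q)\le Q_1$,

$$\mathcal A\Phi(Q)\le\psi(Q)\left(3-\frac{bW}N\right)+\frac{2Q_1a_1}N.$$

By (14) and $s^2/N\to\infty$, on $\mathcal E$ the expression in parentheses is at most $-b'Q^2/N$ for a constant $b'>0$. Moreover, $\psi(Q)Q^2=Q_1Q$ when $Q>Q_1$. Taking stationary expectations and multiplying by $N/Q_1$ gives

$$\mathbb E_\pi\big[Q\,\mathbf 1\{Q>Q_1\}\mathbf 1_{\mathcal E}\big]\le B\,\mathbb E_\pi a_1+BN\,\mathbb E_\pi\big[\psi(Q)\mathbf 1_{\mathcal E^c}\big].$$

The first term is $O(\theta)$ by Lemma 3.2. So is the second, because (8) and $\ln(1/\mu)\le2L$ imply

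$$\mathbb E_\pi\big[\psi(Q)\mathbf 1_{\mathcal E^c}\big]\le e^{-\delta^2Ln^*/2}+e^{-\delta\nu s}\le\mu.$$

Finally, $Q\le2N$, and the event $\{Q>Q_1\}\setminus\mathcal E$ has probability at most $\mu$ by (8). It contributes at most $2\theta$. ∎

**Proposition 3.6.** *If $\alpha=1$ and mistakes are subexponential, then $\mathbb E_\pi n\le(1+o(1))n^*$.*

*Proof.* Fix $\xi\in(0,1)$ and let $\delta:=\min\{\rho_0/16,\xi^2/32\}$. For $k\le s$, put

$$r_k:=\exp\left(\frac{2\sigma((1+8\delta)s-k)}N\right)\ge1.$$

We claim that in every state, each location $i$ of size $k\le s$ satisfies

$$U_i\le r_kD_i+\frac kN\big(a_1+BQ\,\mathbf 1\{Q>Q_1\}\big).\tag{16}$$

Indeed, (3) gives

$$U_i-\frac{ka_1}N\le\frac kN\sum_{j\ne i}k_j\,\rho\big(d(k_j)-d(k+1)\big),\qquad D_i\ge\frac kN\sum_{j\ne i}k_j\,\rho\big(d(k)-d(k_j+1)\big).$$

Suppose $Q\le Q_1$. By (13), all sizes are $o(N)$ and their $k_j$-weighted average over $j\neq i$ is at most $Q_1+o(s)$. The errors in (5) then average to $o(s/N)$. The ratio of the first sum to the second is therefore at most $\exp(2\sigma(Q_1-k)/N+o(s/N))\le r_k$.

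Suppose instead that $Q>Q_1$. By (5), the two right sides differ by $(k/N)\,O(k+\sum_jk_j^2/N)$. This is $(k/N)\,O(Q)$, since $k\le Q$ and $k_j\le(N/M)m_j$. This proves (16).

Combining (6) and (16) gives $f_{k+1}\le r_kf_k+e_k$ for $k\le s$, where

$$e_k:=\mathbb E_\pi\left[\frac{ka_k}N\big(a_1+BQ\,\mathbf 1\{Q>Q_1\}\big)\right].$$

Since $\sum_kka_k=N$, Lemmas 3.2 and 3.5 give $f_1+\sum_ke_k=O(\theta)$. For $k\le(1-\xi)s$ we deduce

$$f_k\le B\theta\prod_{l=1}^{k-1}r_l\le B\theta\exp\left(\frac\sigma N\big(2(1+8\delta)sk-k^2\big)\right)\le B\theta e^{(1-\xi^2+16\delta)L}.$$

As $\theta e^L=\sqrt N$, this is at most $B\sqrt Ne^{-\xi^2L/2}$. By Lemma 3.2 and $\ln N\le2L$,

$$\sum_{k\le(1-\xi)s}\mathbb E_\pi a_k\le B\sqrt N\,Le^{-\xi^2L/2}=o(n^*).$$

There are at most $n^*/(1-\xi)$ larger locations. Since $\xi$ was arbitrary, the result follows. ∎

### C. The Long-Run Cost of Imitation

We now translate these characterizations into costs, beginning with partial altruism.

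**Theorem 3.7.** *Fix $\alpha<1$ and let $\rho$ have an exponential lower tail. Then*

$${\rm LPoA}_N(G,\alpha)=\frac{C+p(1)}{J^*}+O(\mu N).$$

*If also $\mu=o(1/N)$, $R_0>1$ and $\eta\le C/2$, then*

$$\lim_{N\to\infty}{\rm LPoA}_N(G,\alpha)\ge\frac{1-1/R_0}{2(R_0+1)}\cdot\frac1C.$$

*Proof.* We have $n\le Z+1$, and $J=C+p(1)$ when $Z=0$. Hence $|J-C-p(1)|\le(C+1)Z$, and Proposition 3.3 gives the first claim.

By (1), $1-p(1)\le1/(1+R_0p(1))$, which rearranges to $p(1)\ge1-1/R_0$. Equation (1) also gives $p(x)\le\eta+R_0xp(x)$, so $p(x)\le2\eta$ for $x\le1/(2R_0)$. Splitting the population evenly among $\lceil2R_0\rceil$ locations shows that

$$J^*\le C(2R_0+1)+2\eta\le2C(R_0+1).$$

The second claim follows. ∎

**Theorem 3.8.** *Let $\alpha=1$. For every game $G$, every charge $\Gamma\geq 0$, and every $\rho$ and $\mu$ as in Section II-C, the following hold.*

1. *If mistakes are subexponential, then for each fixed $\xi\in(0,1)$ there is $b>0$ such that, for all large $N$, every initial state and every $T\ge1/\mu$,*
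$$\mathbb P\big(J(T)\ge(1-\xi)Cn^*\big)\ge1-e^{-b\sqrt{NL}}.$$

2. *If mistakes are subexponential, this lower bound is asymptotically exact in the long run:*
$${\rm LPoA}_N(G,1)=(1+o(1))\,\frac C{J^*}\sqrt{\frac{\lambda R_0\eta(1-\eta)\,N}{\ln\big(1/(\mu\sqrt N)\big)}}.$$

3. *The sequence ${\rm LPoA}_N(G,1)$ is bounded if and only if $\liminf_{N\to\infty}N^{-1}\ln(1/\mu)>0$.*

*Proof.* By (2) and (7), $J\ge Cn\ge CH$. Item 1 is therefore Proposition 3.4 with $\delta=\min\{\rho_0/16,\xi/3\}$.

Starting the chain from $\pi$, item 1 gives $\mathbb E_\pi J\ge(1-o(1))Cn^*$. Proposition 3.6 and $J\le Cn+1$ give the matching upper bound. This proves item 2.

For item 3, suppose first that the lower limit is zero. Then mistakes are subexponential along a subsequence, and along it the cost diverges by item 2.

Otherwise, $\mu\le e^{-\tau N}$ for some $\tau>0$ and all large $N$. Lemma 3.2 provides $B>1$ with $\mathbb E_\pi a_k\le\theta B^k$ for $k\le N/2$. Put $x:=\min\{1/2,\tau/(2\ln B)\}$. The expected number of locations of size at most $xN$ is at most $N^2e^{-\tau N/2}$, and there are at most $1/x$ other locations. Hence $\mathbb E_\pi J=O(1)$. ∎

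For example, take $\mu=1/N$, so that the whole population makes about one mistake per unit of time. Even from the optimum, with high probability altruists occupy at least $(1-o(1))\sqrt{2\sigma N/\ln N}$ locations at time $N$.

Mistakes alone do not explain this. If individuals ignored costs, so that $\rho$ were constant, we would have $U_i\le D_i$. The proof of Lemma 3.2 would then give $f_k\le\theta$ and $\mathbb E_\pi n\le1+O(\theta\ln N)$. The excess comes from altruists responding to marginal social cost, and the leading term of their long-run cost grows with their responsiveness $\lambda$.

## IV. Conclusion

Under pairwise imitation with rare but subexponential cost-blind mistakes, the unbounded cost of altruism found in [1] arises from every initial allocation, at the rate given by Theorem 3.8. Under the logistic rule with $\mu=o(1/N)$, any fixed amount of selfishness replaces fragmentation with total concentration. That second conclusion concerns only the stationary distribution; we have not bounded the time needed to approach it.

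Both conclusions are specific to the dynamics studied here, since log-linear learning with vanishing noise leads exact altruists to the optimum. Whether altruism serves a population in this game therefore depends on how its members explore, even when each of them evaluates social cost correctly.

## References

[1] P. N. Brown, B. Collins, C. Hill, G. Barboza, and L. Hines, "Individual altruism cannot overcome congestion effects in a global pandemic game," in *58th Annual Allerton Conference on Communication, Control, and Computing*, 2022. arXiv:2103.14538.

[2] M. Feldman and T. Tamir, "Conflicting congestion effects in resource allocation games," *Operations Research*, vol. 60, no. 3, pp. 529–540, 2012.

[3] P.-A. Chen, B. de Keijzer, D. Kempe, and G. Schäfer, "Altruism and its impact on the price of anarchy," *ACM Transactions on Economics and Computation*, vol. 2, no. 4, 2014.

[4] C. Hill, P. N. Brown, and K. Paarporn, "Conditions for altruistic perversity in two-strategy population games," arXiv:2407.11250, 2024.

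[5] L. E. Blume, "The statistical mechanics of strategic interaction," *Games and Economic Behavior*, vol. 5, pp. 387–424, 1993.

[6] W. H. Sandholm, *Population Games and Evolutionary Dynamics*. MIT Press, 2010.

[7] A. Traulsen, M. A. Nowak, and J. M. Pacheco, "Stochastic dynamics of invasion and fixation," *Physical Review E*, vol. 74, 011909, 2006.

[8] C. Chung, K. Ligett, K. Pruhs, and A. Roth, "The price of stochastic anarchy," in *Symposium on Algorithmic Game Theory*, 2008.

[9] K. Chatterjee, L. Schmid, and S. Schmid, "The evolutionary price of anarchy: Locally bounded agents in a dynamic virus game," arXiv:1906.00110, 2019.

[10] G. Piliouras, I. Gemp, S. Liu, and L. Marris, "Paradoxes of game theoretic equilibria and price of anarchy," arXiv:2607.11752, 2026.

[11] J. Bergin and B. L. Lipman, "Evolution with state-dependent mutations," *Econometrica*, vol. 64, no. 4, pp. 943–956, 1996.

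[12] M. Kimura and J. F. Crow, "The number of alleles that can be maintained in a finite population," *Genetics*, vol. 49, pp. 725–738, 1964.

[13] N. Takahata, "A simple genealogical structure of strongly balanced allelic lines and trans-species evolution of polymorphism," *Proceedings of the National Academy of Sciences*, vol. 87, no. 7, pp. 2419–2423, 1990.

[14] S. Feng, "Poisson–Dirichlet distribution with small mutation rate," *Stochastic Processes and their Applications*, vol. 119, 2009.

[15] Y. Zhou, "Asymptotic behaviour of an infinitely-many-alleles diffusion with symmetric overdominance," arXiv:1303.6797, 2013.

[16] B. Hajek, "Hitting-time and occupation-time bounds implied by drift analysis with applications," *Advances in Applied Probability*, vol. 14, no. 3, pp. 502–525, 1982.
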